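\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\z}{{\boldsymbol{z}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\bw}{{\boldsymbol{w}}}
\newcommand{\bh}{{\boldsymbol{h}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
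\renewcommand{\epsilon}{\varepsilon}

\title{A Two-Sided Majorizing Measure Theorem for Sequential Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block, Dagan and Rakhlin bounded sequential Rademacher complexity by a majorizing measure integral and raised the question of a lower bound. We replace their integral by a smaller one and prove that the new bound is two-sided. For every class and every tree, it equals, up to universal constants, the largest expected supremum of a centered process whose increments obey the two elementary estimates satisfied by Rademacher martingales. No logarithm is lost, and no regularity of the class is assumed. The new integral can be smaller than the old one by an unbounded factor, and on non-adaptive trees it is equivalent to the Rademacher complexity itself. We also prove a corresponding converse for the original integral.
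\end{abstract}

\noindent\textbf{Keywords:} Majorizing Measures, Sequential Rademacher Complexity, Bernoulli Processes, Online Learning

\section{Introduction}

Many questions in learning theory reduce to estimating the supremum of a random process. For independent data, the process is a Rademacher or Gaussian sum, and its size is known up to constants. The majorizing measure bound of \citet{fernique} applies to every centered process with sub-Gaussian increments, and \citet{tal87} showed that the Gaussian process attains it. Rademacher sums satisfy one more estimate, by the $\ell_1$ norm of the coefficients, and \citet{bl} proved that the two estimates together determine their suprema. Bayesian proofs of these two theorems were recently found by \citet{zadik} and \citet{liuzadik}.

In online learning the coefficients may depend on past signs. Given a class $\F$ of functions from $\mathcal Z$ to $[0,1]$ and a $\mathcal Z$-valued binary tree $\z$ of depth $n$, the sequential Rademacher complexity is
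\[
\R_n(\F,\z)=\ee\sup_{f\in\F}\frac1n\sum_{t=1}^n\epsilon_tf(\z_t(\epsilon)),
\]
where the path $\epsilon$ is uniform on $\{\pm1\}^n$. This quantity governs minimax regret and uniform martingale laws of large numbers \citep{rst10,rst15}. Building on the fractional covers of \citet{alon}, \citet[Theorem 3]{bdr} proved a sequential version of Fernique's bound, $\R_n(\F,\z)\lesssim I_{\F,\z}$, where $I_{\F,\z}$ is a majorizing measure integral recalled below. Their covering estimates have since been sharpened by \citet{shaotao}. To our knowledge, however, no converse up to constants has been established for the majorizing measure bound.

A converse has to be formulated with care. Two classes can have the same distances along every path while their sequential Rademacher complexities differ by a factor of order $n$ (Proposition~\ref{prop:obstruction}). Hence no bound based on these distances can be reversed for the Rademacher process alone. We therefore ask for the largest supremum among all centered processes that obey its increment estimates. In the classical setting this is the Rademacher complexity, up to constants. We determine it on every tree.

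Our results, in the order in which they appear, are as follows.
\begin{enumerate}
\item We define a truncated integral $J_{\F,\z}$ and a version $J^\U_{\F,\z}$ averaged over uniform paths, and show that
\[
\R_n(\F,\z)~\lesssim~J^\U_{\F,\z}~\le~J_{\F,\z}~\le~5I_{\F,\z}.
\]
The last two inequalities can be loose by factors of order $\sqrt n$ and $\sqrt{\log n}$, respectively.
\item Our main result is that the largest normalized expected supremum $\M_n(\F,\z)$ among the processes just described satisfies
\[
\M_n(\F,\z)~\asymp~J_{\F,\z}\qquad\text{for every $\F$ and every $\z$.}
\]
The same holds for the path-averaged quantities up to an additive $O(n^{-1/2})$.
\item We show that $I_{\F,\z}$ is likewise attained if the $\ell_1$ estimate is weakened to the Cauchy--Schwarz estimate used by \citet{bdr}.
\item We deduce a regret bound that adapts to both the comparator and the sequence.
\end{enumerate}

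\paragraph{Notation.}
Bold letters denote trees of depth $n$, so $\bv_t(\epsilon)$ depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. Trees other than $\z$ are real-valued. We write $\bv(\epsilon)\in\rr^n$ for the vector of labels along a path and $\T_\bv=\sum_t\epsilon_t\bv_t(\epsilon)$ for the tree process. The Euclidean norm on $\rr^n$ is $\|\cdot\|$. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $c,C$ are positive universal constants. The uniform law on paths is $\U$. All classes are nonempty and $[0,1]$-valued.

\section{Truncated Distances and Upper Bounds}

Let $B_\delta(f,\epsilon)=\{\bv:\|\bv(\epsilon)-f(\z(\epsilon))\|\le\delta\sqrt n\}$. The functional of \citet{bdr} is
\[
I_{\F,\z}=\inf_{0\le\alpha\le1}\ \inf_\mu\ \sup_{f,\epsilon}\left(\alpha+\frac1{\sqrt n}\int_\alpha^1\sqrt{\log\frac1{\mu(B_\delta(f,\epsilon))}}\,d\delta\right).
\]
Here we allow $\mu$ to be any probability measure on $[0,1]$-valued trees. Their statement restricts its support to $\F(\z)$, which can only increase the functional.

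We replace the Euclidean distance by the truncated distances of \citet{tal94},
\[
\varphi_\lambda(u,w)=\sum_{t=1}^n\min\{\lambda^2(u_t-w_t)^2,1\},\qquad\lambda>0.
\]
The coarsest relevant scale is the radius
\[
\Delta=\min_{\bh}\sup_{f,\epsilon}\|f(\z(\epsilon))-\bh(\epsilon)\|\le\sqrt n/2.
\]
We fix a $[0,1]$-valued minimizer $\bh$. We assume $\Delta>0$, since otherwise $\F(\z)$ is a single tree.

\begin{definition}
For a probability measure $\mu$ on trees, a vector $u\in\rr^n$ and a path $\epsilon$, let
\begin{align*}
H_\mu(\lambda,u,\epsilon)&=-\log\int e^{-\varphi_\lambda(u,\bv(\epsilon))}\,d\mu(\bv),\\
J_\mu(f,\epsilon)&=\frac\Delta n+\frac1n\int_{1/\Delta}^\infty H_\mu(\lambda,f(\z(\epsilon)),\epsilon)\frac{d\lambda}{\lambda^2}.
\end{align*}
For a law $Q$ on paths, let
\[
J^Q_{\F,\z}=\inf_\mu\ee_{\epsilon\sim Q}\sup_fJ_\mu(f,\epsilon),\qquad J_{\F,\z}=\inf_\mu\sup_{f,\epsilon}J_\mu(f,\epsilon).
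\]
\end{definition}

The function $H_\mu$ takes values in $[0,n]$ and is nondecreasing in $\lambda$. Its integral is a sequential counterpart of the rate--distortion integral of \citet{liuzadik}. It controls the following processes.

\begin{definition}
Let $(X_\bv)$ be a process indexed by all trees, defined jointly with a random path $\epsilon$ of any law. We call it \emph{Rademacher-like} if, for all trees $\bv,\bw$ and all $r,s>0$,
\begin{enumerate}
\item[(R1)] $\ee X_\bv=0$;
\item[(R2)] $|X_\bv-X_\bw|\le\|\bv(\epsilon)-\bw(\epsilon)\|_1$ on every outcome;
\item[(R3)] $\pp\big(|X_\bv-X_\bw|>sr,\ \|\bv(\epsilon)-\bw(\epsilon)\|\le r\big)\le2e^{-s^2/2}$.
\end{enumerate}
Let $\M^Q_n(\F,\z)$ be the supremum of $\frac1n\ee\sup_fX_{f(\z)}$ over such processes with $\epsilon\sim Q$, and let $\M_n(\F,\z)=\sup_Q\M_n^Q(\F,\z)$.
\end{definition}

With uniform signs, $\T$ is Rademacher-like: (R3) is the inequality of \citet{delapena}. Applying that inequality to the difference tree shows that $\sum_t\epsilon_t\ell_t(\bv_t(\epsilon))$ is also Rademacher-like, for any predictable choice of $1$-Lipschitz functions $\ell_t$.

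\begin{theorem}\label{thm:upper}
Let $X$ be Rademacher-like, let $\mu$ be a probability measure on trees, and let $0<\rho<1$. With probability at least $1-\rho$, simultaneously for all $f\in\F$,
\[
\frac1n|X_{f(\z)}-X_\bh|~\lesssim~J_\mu(f,\epsilon)+\frac\Delta n\sqrt{\log\frac1\rho}.
\]
Consequently $\M^Q_n(\F,\z)\lesssim J^Q_{\F,\z}$ for every $Q$, and $\R_n(\F,\z)\lesssim J^\U_{\F,\z}$.
\end{theorem}

The proof, in Appendix~\ref{app:upper}, combines PAC-Bayesian chaining \citep{audibert} with the coordinatewise truncation of chains used for Bernoulli processes \citep{tal14}. A pointwise Euclidean bound is already implicit in the proof of \citet{bdr}; for deterministic metrics see \citet{hu}. The next proposition, proved in Appendix~\ref{app:misc}, measures the improvement.

\begin{proposition}\label{prop:compare}
\begin{enumerate}[(a)]
\item For all $\F$ and $\z$, $J_{\F,\z}\le5I_{\F,\z}$.
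\item If the labels of $\z$ depend only on depth, then $J_{\F,\z}\asymp\R_n(\F,\z)$.
\item For all large $n$, there is an example with $I_{\F,\z}\gtrsim\sqrt{\log n}\,J_{\F,\z}$ and an example with $J_{\F,\z}\gtrsim\sqrt n\,J^\U_{\F,\z}$.
\end{enumerate}
\end{proposition}

\section{Increment Conditions and Lower Bounds}

Part (b) above rests on the Bednorz--Lata{\l}a theorem. It does not extend to adaptive trees, for a standard reason: martingale differences in $\ell_\infty$ are not unconditional.

\begin{proposition}\label{prop:obstruction}
There are $\F$ and $\z$ with $\R_n(\F,\z)\le1/n$ such that replacing every value $x$ at odd depths by $1-x$ produces a class with sequential Rademacher complexity at least $1/2$.
\end{proposition}

This reflection preserves all coordinatewise distances, and so it preserves $I$, $J$ and $\M_n$. Thus the tree process need not be the largest process with its increment bounds. Our main theorem gives the size of the largest one.

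\begin{theorem}\label{thm:main}
For every class $\F$, tree $\z$ and law $Q$ on paths,
\[
\M_n(\F,\z)~\asymp~J_{\F,\z}\qquad\text{and}\qquad\M_n^Q(\F,\z)+\frac\Delta n~\asymp~J^Q_{\F,\z}.
\]
\end{theorem}

In particular, any bound on the expected supremum that follows from (R1)--(R3) alone is at least $cJ_{\F,\z}$, on each individual class and tree.

For deterministic metrics, suprema under increment conditions were studied by \citet{tal90} and \citet{bednorz}. There one can build a large process by placing a bump around a random point and subtracting its mean. On a tree this fails. The mean depends on all the labels of $\bv$, whereas (R2) forces $X_\bv$ to depend only on the labels along the realized path. We must therefore build the centering into the construction, one round at a time.

The main step concerns a single scale. Suppose that no tree is likely to be close to a random vector $u$. We construct a random function that is large at $u$, has mean zero along every tree, and is almost flat along any given tree with high probability. Write $\omega(x)=|x|e^{-x^2/2}$.

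\begin{proposition}\label{prop:single}
There is a universal $p_0\ge1$ such that the following holds for $p\ge p_0$. Let $(u,\epsilon)\in\rr^n\times\{\pm1\}^n$ be a finitely supported random pair with
\begin{equation}\label{eq:smallball}
\ee e^{-\varphi_1(u,\bv(\epsilon))}\le e^{-26p}\qquad\text{for every tree }\bv.
\end{equation}
Let $S\subseteq\{1,\dots,n\}$ be determined by $(u,\epsilon)$, with $|S|\le p/256$. Then there are a $C^1$ function $\Xi:\rr^n\to\rr$ and a vector $\sigma\in[0,2]^n$, both determined by $(u,\epsilon)$, such that $\|\sigma\|^2\le2p$, $\sigma$ vanishes on $S$, and for all trees $\bv$, all $w\in\rr^n$ and all $t$:
\begin{enumerate}[(i)]
\item $\ee\,\Xi(\bv(\epsilon))=0$ and $\ee\,\Xi(u)\ge p/4$;
\item $|\partial_t\Xi(w)|\le\sigma_t+C\omega(w_t-u_t)+Cp^{-1/4}$;
\item $\|\nabla\Xi(w)\|\le C\sqrt p$ and $\pp\big(\|\nabla\Xi(\bv(\epsilon))\|>C/p\big)\le2e^{-cp}$.
\end{enumerate}
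\end{proposition}

The full proof is in Appendix~\ref{app:single}; we outline it here.

\begin{proof}[Sketch]
An auxiliary observer predicts $u_t$ from the past signs and noisy observations of earlier coordinates. By \eqref{eq:smallball}, its squared errors are likely to add up to at least $p$. We pay $w$ its correlation with these errors, but only after $w$ has fitted the observations better than the observer by a margin of order $p$. The errors are conditionally centered, so every tree has expected payment zero. The vector $u$ passes the test in time to collect order $p$, while a fixed tree rarely passes it. Averaging the payment over the observation noise gives $\Xi$.
\end{proof}

Appendix~\ref{app:main} deduces Theorem~\ref{thm:main} by adding these functions over geometrically increasing values of $p$. Property (iii) keeps the gradient of the sum sub-Gaussian, however many scales there are. The set $S$ lets each scale avoid the coordinates that coarser scales have used heavily, and (ii) then gives (R2).

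The construction also gives a converse for the original integral. The proof of \citet{bdr} uses the tail estimate (R3), together with the Cauchy--Schwarz inequality for the last link of the chain.

\begin{proposition}\label{prop:euclid}
For every $\F$ and $\z$, there are a random path and a process satisfying (R1), (R3) and $|X_\bv-X_\bw|\le\sqrt n\,\|\bv(\epsilon)-\bw(\epsilon)\|$ for which $\frac1n\ee\sup_fX_{f(\z)}\gtrsim I_{\F,\z}$.
\end{proposition}

Propositions~\ref{prop:obstruction} and~\ref{prop:euclid} are proved in Appendix~\ref{app:misc}. We do not know whether these lower bounds survive if (R3) is strengthened to require martingales $X_\bv-X_\bw$ with quadratic variation at most $\|\bv(\epsilon)-\bw(\epsilon)\|^2$.

\section{Regret in Online Learning}

Theorem~\ref{thm:main} can be read as a statement about regret. A learner who observes the path and predicts online is a tree $\bv$, and $X_\bv$ is its total payoff, which need not be additive over rounds. By (R1), every learner has expected regret $\ee\sup_fX_{f(\z)}$. Thus $J_{\F,\z}$ is the order of the largest average regret that Rademacher-like payoffs can force.

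For linear payoffs, the pointwise form of Theorem~\ref{thm:upper} gives a guarantee for individual sequences, by the argument of \citet{cover}; see also \citet{frs}.

\begin{corollary}\label{cor:regret}
For every $\mu$ there is a real-valued prediction strategy $\widehat{\boldsymbol y}$ such that, for all $f\in\F$ and all outcomes $y\in\{\pm1\}^n$,
\[
\frac1n\sum_{t=1}^ny_t\big(f(\z_t(y))-\widehat{\boldsymbol y}_t(y)\big)~\lesssim~J_\mu(f,y).
\]
\end{corollary}

The gains in Proposition~\ref{prop:compare} concern a given tree. We do not claim a better order of regret after taking the supremum over trees.

\begin{thebibliography}{99}\small
\bibitem[Alon et al.(2021)]{alon} N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. \emph{STOC}, 2021.
\bibitem[Audibert and Bousquet(2007)]{audibert} J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{J. Mach. Learn. Res.} 8, 2007.
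\bibitem[Bednorz(2006)]{bednorz} W. Bednorz. A theorem on majorizing measures. \emph{Ann. Probab.} 34, 2006.
\bibitem[Bednorz and Lata{\l}a(2014)]{bl} W. Bednorz and R. Lata{\l}a. On the boundedness of Bernoulli processes. \emph{Ann. of Math.} 180, 2014.
\bibitem[Block et al.(2021)]{bdr} A. Block, Y. Dagan and A. Rakhlin. Majorizing measures, sequential complexities, and online learning. arXiv:2102.01729, 2021.
\bibitem[Cover(1965)]{cover} T. Cover. Behavior of sequential predictors of binary sequences. \emph{Fourth Prague Conference on Information Theory}, 1965.
\bibitem[Csisz\'ar(1974)]{csiszar} I. Csisz\'ar. On an extremum problem of information theory. \emph{Studia Sci. Math. Hungar.} 9, 1974.
\bibitem[de la Pe\~na(1999)]{delapena} V. de la Pe\~na. A general class of exponential inequalities for martingales and ratios. \emph{Ann. Probab.} 27, 1999.
\bibitem[Fernique(1975)]{fernique} X. Fernique. R\'egularit\'e des trajectoires des fonctions al\'eatoires gaussiennes. \emph{Lecture Notes in Math.} 480, 1975.
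\bibitem[Foster et al.(2015)]{frs} D. Foster, A. Rakhlin and K. Sridharan. Adaptive online learning. \emph{NeurIPS}, 2015.
\bibitem[Hu and Simchi-Levi(2026)]{hu} H. Hu and D. Simchi-Levi. Simultaneous pointwise majorization for mixed tail processes with applications in Gaussian chaos and ergodic diffusions. arXiv:2609.01576, 2026.
\bibitem[Liu and Zadik(2026)]{liuzadik} J. Liu and I. Zadik. A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031, 2026.
\bibitem[Rakhlin et al.(2010)]{rst10} A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. arXiv:1006.1138, 2010.
\bibitem[Rakhlin et al.(2015)]{rst15} A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probab. Theory Related Fields} 161, 2015.
\bibitem[Shao and Tao(2026)]{shaotao} S. Shao and D. Tao. A sharp dynamic Haussler lemma. arXiv:2610.29898, 2026.
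\bibitem[Talagrand(1987)]{tal87} M. Talagrand. Regularity of Gaussian processes. \emph{Acta Math.} 159, 1987.
\bibitem[Talagrand(1990)]{tal90} M. Talagrand. Sample boundedness of stochastic processes under increment conditions. \emph{Ann. Probab.} 18, 1990.
\bibitem[Talagrand(1994)]{tal94} M. Talagrand. Constructions of majorizing measures, Bernoulli processes and cotype. \emph{Geom. Funct. Anal.} 4, 1994.
\bibitem[Talagrand(2014)]{tal14} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem[Zadik(2026)]{zadik} I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

By (R2), $X$ is continuous on the finite-dimensional space of trees, so the suprema and integrals below are measurable. We first put (R3) in exponential form.

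\begin{lemma}\label{lem:mgf}
Let $Z=|X_\bv-X_\bw|$ and $d=\|\bv(\epsilon)-\bw(\epsilon)\|$. Then $\ee\exp(\lambda Z-2\lambda^2d^2)\le10$ for all $\lambda>0$.
\end{lemma}
\begin{proof}
Split according to the events $i-1\le\lambda^2d^2<i$ for integers $i\ge1$. For $s\ge0$, (R3) gives
\[
\pp(\lambda Z-2\lambda^2d^2>2+s)\le\sum_{i\ge1}2e^{-(2i+s)^2/(2i)}\le\sum_{i\ge1}2e^{-2i-2s}\le\tfrac13e^{-2s}.
\]
Hence the expectation is at most $4e^2/3<10$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
In this proof, $\lambda_k=2^k\sqrt{\log(e/\rho)}/\Delta$ for $k\ge0$. Put $\bv^0=\bh$. Given trees $\bv^1,\dots,\bv^k$, define a tree $\bw^k$ node by node. Its label is $\bv^j_t$, where $j\le k$ is the largest index such that $|\bv_t^i-\bv_t^{i-1}|\le3/\lambda_i$ for all $1\le i\le j$.

Fix $f$ and a path, and evaluate all trees on that path. Write $u=f(\z(\epsilon))$ and $\phi_k=\varphi_{\lambda_k}(u,\bv^k)$. We claim that for $k,K\ge1$,
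\begin{align}
\lambda_k^2\|\bw^k-\bw^{k-1}\|^2&\le9(\phi_k+\phi_{k-1}),\label{eq:link}\\
\|u-\bw^K\|_1&\le\frac n{\lambda_K}+4\lambda_0\Delta^2+8\sum_{k=1}^K\frac{\phi_k}{\lambda_k}.\label{eq:rest}
\end{align}
Consider one coordinate and let $e_k=|u_t-\bv_t^k|$. The $k$th step has size at most $\min\{3/\lambda_k,e_k+e_{k-1}\}$, which gives \eqref{eq:link}. For \eqref{eq:rest}, let $j\le K$ be the first index with $\lambda_je_j>1$.
\begin{itemize}
\item If there is none, then $\bw^K_t=\bv^K_t$ and the error is at most $1/\lambda_K$.
\item If $j=0$, the error is at most $e_0+3/\lambda_0\le4\lambda_0e_0^2$.
\item If $j\ge1$, then $\bw_t^{j-1}=\bv_t^{j-1}$, and the error is at most $1/\lambda_{j-1}+\sum_{i\ge j}3/\lambda_i=8/\lambda_j$. This coordinate contributes $1$ to $\phi_j$.
\end{itemize}
Summing over coordinates proves \eqref{eq:rest}.

By Lemma~\ref{lem:mgf}, Fubini's theorem and Markov's inequality, with probability at least $1-\rho$ we have, for all $k\ge1$,
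\[
\int\exp\Big(\lambda_k|X_{\bw^k}-X_{\bw^{k-1}}|-2\lambda_k^2\|\bw^k(\epsilon)-\bw^{k-1}(\epsilon)\|^2\Big)\,d\mu^{\otimes k}\le\frac{10\cdot2^k}\rho.
\]
This event does not depend on $f$. On it, fix $f$, and write $H_k=H_\mu(\lambda_k,u,\epsilon)$. The probability measure $d\pi_k=e^{H_k-\phi_k}d\mu$ satisfies $\KL(\pi_k\|\mu)+\int\phi_k\,d\pi_k=H_k$. Let $\pi=\bigotimes_{k\ge1}\pi_k$. The variational formula for relative entropy and \eqref{eq:link} give
\[
\lambda_k\int|X_{\bw^k}-X_{\bw^{k-1}}|\,d\pi\le18\int(\phi_k+\phi_{k-1})\,d\pi+\sum_{j=1}^kH_j+\log\frac{10\cdot2^k}\rho.
\]
Divide by $\lambda_k$ and sum over $k\le K$. Bound the remaining term $|X_{f(\z)}-X_{\bw^K}|$ by (R2) and \eqref{eq:rest}, and let $K\to\infty$. Since $\phi_0\le\log(e/\rho)$, we obtain
\[
|X_{f(\z)}-X_\bh|\lesssim\sum_{k\ge1}\frac{H_k}{\lambda_k}+\Delta\sqrt{\log(e/\rho)}.
\]
Monotonicity gives $H_k/\lambda_k\le2\int_{\lambda_k}^{\lambda_{k+1}}H_\mu(\lambda,u,\epsilon)\lambda^{-2}d\lambda$, which proves the first claim. The others follow by integrating the tail and using $\ee X_\bh=0$.
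\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

From now on $\lambda_k=2^k/\Delta$ for $k\ge1$, so that $\sum_k1/\lambda_k=\Delta$. Let $\mathcal K$ be the set of all pairs $(f(\z(\epsilon)),\epsilon)$.

Moving each coordinate of $u$ by at most $\tau$ changes $\varphi_\lambda(u,w)$, and hence $H_\mu(\lambda,u,\epsilon)$, by at most $n\min\{2\lambda\tau,1\}$. Choose $\tau>0$ so small that
\[
\tau\sqrt n\le\Delta/2,\qquad\int_{1/\Delta}^\infty n\min\{2\lambda\tau,1\}\lambda^{-2}d\lambda\le\Delta.
\]
Fix a finite $\mathcal K_0\subseteq\mathcal K$ that is a $\tau$-net in $\ell_\infty$ on each path. We first find a distribution that is hard to approximate at all scales at once.

\begin{lemma}\label{lem:saddle}
There are a random pair $(u,\epsilon)\in\mathcal K_0$ and functions $H_k(u,\epsilon)\in[0,n]$ such that
\begin{equation}\label{eq:kkt}
\ee\exp\big(H_k-\varphi_{\lambda_k}(u,\bv(\epsilon))\big)\le1\qquad\text{for all $k\ge1$ and all trees }\bv,
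\end{equation}
and $nJ_{\F,\z}\le4\Delta+\ee\sum_kH_k/\lambda_k$. The same holds with $J^Q_{\F,\z}$ in place of $J_{\F,\z}$ and with $\epsilon\sim Q$.
\end{lemma}
\begin{proof}
Consider $\sum_k\lambda_k^{-1}\ee_PH_{\mu_k}(\lambda_k,u,\epsilon)$, where each $\mu_k$ is a probability measure on $[0,1]$-valued trees. The law $P$ ranges over all laws on $\mathcal K_0$ in the first case, and over those with path marginal $Q$ in the second. This function is continuous, convex in $(\mu_k)$ and linear in $P$, and both domains are compact and convex. Take a saddle point and put $H_k=H_{\mu_k}(\lambda_k,u,\epsilon)$.

Each $\mu_k$ minimizes its own summand. Differentiating along $(1-s)\mu_k+s\delta_\bv$ at $s=0$ gives \eqref{eq:kkt} for $[0,1]$-valued trees. This is the usual optimality condition of rate--distortion theory \citep{csiszar}. Clipping a tree to $[0,1]$ can only decrease $\varphi_{\lambda_k}(u,\cdot)$, so \eqref{eq:kkt} holds for all trees.

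For $\mu=\sum_k2^{-k}\mu_k$, at every point of $\mathcal K_0$,
\[
\int_{1/\Delta}^\infty H_\mu\frac{d\lambda}{\lambda^2}\le\sum_k\frac{H_\mu(\lambda_k,u,\epsilon)}{\lambda_k}\le\sum_k\frac{H_k+k\log2}{\lambda_k}\le2\Delta+\sum_k\frac{H_k}{\lambda_k}.
\]
The law $P$ maximizes the expectation of the last sum, and passing from $\mathcal K_0$ to $\mathcal K$ costs at most $\Delta$. This proves both versions.
\end{proof}

Next we combine the scales.

\begin{lemma}\label{lem:multi}
Let $(u,\epsilon)$ be any finitely supported pair, and let $H_k(u,\epsilon)\in[0,m]$ satisfy \eqref{eq:kkt}. There is a $C^1$ function $\Psi$, determined by $(u,\epsilon)$, such that $X_\bv=\Psi(\bv(\epsilon))$ is Rademacher-like, $\|\nabla\Psi\|\le\sqrt m$, and
\[
\ee\sum_kH_k/\lambda_k\lesssim\ee\Psi(u)+\Delta.
\]
\end{lemma}
\begin{proof}
\emph{Selecting the scales.} For $j\ge0$ and $k\ge1$, let $p_j=4^jp_0$ and
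\[
E_{j,k}=\{27p_j\le H_k<27p_{j+1},\ \text{ and }H_i<27p_j\text{ for all }1\le i<k\}.
\]
These events are disjoint in $k$ for fixed $j$, and disjoint in $j$ for fixed $k$. Suppose $H_i\ge27p_0$. Choose $j$ with $27p_j\le\max_{i'\le i}H_{i'}<27p_{j+1}$, and let $k\le i$ be the first index with $H_k\ge27p_j$. Then $E_{j,k}$ holds and $H_i<108p_j$. Therefore
\begin{equation}\label{eq:records}
\sum_i\frac{H_i}{\lambda_i}\le27p_0\Delta+216\sum_{j,k}\one_{E_{j,k}}\frac{p_j}{\lambda_k}.
\end{equation}
Keep the pairs $(j,k)$ with $\pp(E_{j,k})\ge e^{-p_j}$; there are finitely many. The other pairs contribute at most $\Delta\sum_jp_je^{-p_j}\lesssim\Delta$ to the expectation of the last sum. For a kept pair, \eqref{eq:kkt} shows that $(\lambda_ku,\epsilon)$ satisfies \eqref{eq:smallball} with $p=p_j$, conditionally on $E_{j,k}$.

\emph{Construction.} We define functions $\Psi_j$ and vectors $\sigma^j$ with $\|\sigma^j\|^2\le2p_j$ by induction on $j$. Let
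\[
S_j=\Big\{t:\sum_{i<j}\sigma^i_t>23\Big\}.
\]
Since $\|\sum_{i<j}\sigma^i\|\le\sum_{i<j}\sqrt{2p_i}\le\sqrt{2p_j}$, we have $|S_j|\le2p_j/23^2\le p_j/256$. On each kept $E_{j,k}$, apply Proposition~\ref{prop:single} to the conditional law of $(\lambda_ku,\epsilon)$ with $S=S_j$, and set
\[
\Psi_j(w)=\lambda_k^{-1}\Xi(\lambda_kw),\qquad\sigma^j=\sigma.
\]
Elsewhere set both to zero. Let $\Psi=\sum_j\Psi_j$. By (i), $\ee\Psi(\bv(\epsilon))=0$ for every tree, and
\[
\ee\Psi(u)\ge\frac14\sum_{(j,k)\text{ kept}}\pp(E_{j,k})\frac{p_j}{\lambda_k}.
\]
Together with \eqref{eq:records}, this is the required lower bound. It remains to check the increment bounds after dividing $\Psi$ by a universal constant.

\emph{Condition (R2).} Once the partial sums of $\sigma^j_t$ exceed $23$, all later terms vanish. Hence $\sum_j\sigma_t^j\le25$. On a given outcome each $k$ is used at most once, so (ii) gives
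\[
|\partial_t\Psi(w)|\le25+C\sup_x\sum_{k\in\mathbb Z}\omega(2^kx)+C\sum_jp_j^{-1/4}\lesssim1.
\]

\emph{Condition (R3).} By (iii), $\|\nabla\Psi_j\|\le C\sqrt{p_j}$ always. Only indices with $p_j\le m$ occur, so $\|\nabla\Psi\|\lesssim\sqrt m$. Also, by (iii) and disjointness in $k$,
\[
\pp\big(\|\nabla\Psi_j(\bv(\epsilon))\|>C/p_j\big)\le2e^{-cp_j}.
\]
Use the deterministic bound for $j<i$ and this one for $j\ge i$. For a universal $C'$ and every $i\ge0$, we get
\[
\pp\big(\|\nabla\Psi(\bv(\epsilon))\|>C'\sqrt{p_i}\big)\le C'e^{-cp_i}.
\]
After division by a universal constant, therefore, $\ee\exp(\|\nabla\Psi(\bv(\epsilon))\|^2/2)\le2$ for every tree. Now
\[
|X_\bv-X_\bw|\le R\,\|\bv(\epsilon)-\bw(\epsilon)\|,\qquad R=\int_0^1\big\|\nabla\Psi\big(s\bv(\epsilon)+(1-s)\bw(\epsilon)\big)\big\|\,ds.
\]
Convex combinations of trees are trees, so Jensen's inequality gives $\ee e^{R^2/2}\le2$. Markov's inequality yields (R3).
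\end{proof}

Finally, we deal with the coarsest scale.

\begin{lemma}\label{lem:radius}
There is a Rademacher-like process with $|X_\bv-X_\bw|\le\|\bv(\epsilon)-\bw(\epsilon)\|$ and $\ee\sup_fX_{f(\z)}\ge\Delta/2$.
\end{lemma}
\begin{proof}
Every tree satisfies $\max_{\mathcal K_0}\|u-\bv(\epsilon)\|\ge\Delta/2$. By the minimax theorem and clipping, some law $P$ on $\mathcal K_0$ has $\ee\|u-\bv(\epsilon)\|\ge\Delta/2$ for every tree. The random vectors $\bv(\epsilon)$ form a subspace of $L_1(P;\ell_2^n)$. The Hahn--Banach theorem gives a random vector $y$ with $\|y\|\le1$, $\ee\ip y{\bv(\epsilon)}=0$ for all $\bv$, and $\ee\ip yu\ge\Delta/2$. Take $X_\bv=\ip y{\bv(\epsilon)}$. Conditions (R1) and (R2) are immediate. The probability in (R3) is zero for $s\ge1$, and the required bound exceeds one for $s<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bounds follow from Theorem~\ref{thm:upper} and $\Delta/n\le J^Q_{\F,\z}\le J_{\F,\z}$. For the lower bounds, apply Lemma~\ref{lem:multi} to the pair from Lemma~\ref{lem:saddle}. Since $(u,\epsilon)\in\mathcal K$, we have $\sup_fX_{f(\z)}\ge\Psi(u)$. Hence $J^Q_{\F,\z}\lesssim\M^Q_n(\F,\z)+\Delta/n$ and $J_{\F,\z}\lesssim\M_n(\F,\z)+\Delta/n$. Lemma~\ref{lem:radius} gives $\Delta/n\le2\M_n(\F,\z)$.
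\end{proof}

\section{Proof of Proposition \ref{prop:single}}\label{app:single}

Throughout, $p$ exceeds a sufficiently large universal constant, and $|\cdot|$ also denotes the norm of $\ell_2$. We use the feature map
\[
\kappa(x)=e^{-x^2/2}\big(x^i/\sqrt{i!}\big)_{i\ge0}\in\ell_2,\qquad\ip{\kappa(x)}{\kappa(y)}=e^{-(x-y)^2/2}.
\]
It satisfies $|\kappa(x)|=|\kappa'(x)|=1$ and
\begin{equation}\label{eq:kappa}
|\kappa(x)-\kappa(y)|^2\ge\tfrac12\min\{(x-y)^2,1\},\qquad|\ip{\kappa(y)-\kappa(x)}{\kappa'(x)}|=\omega(x-y).
\end{equation}
Let $\mathcal V$ be the finite set of values taken by the coordinates of $u$. Let $W_t,W_t'$ be standard Gaussian vectors in the span of $\kappa(\mathcal V)$. Put $q=p^{-1/2}$, and let $\theta_t$ equal $q^{-1/2}$ with probability $q$ and zero otherwise. These auxiliary variables are independent of one another and of $(u,\epsilon)$. Note that
\begin{equation}\label{eq:theta}
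\ee\theta_t=p^{-1/4},\qquad\ee\theta_t^2=1,\qquad\ee\theta_t^4=\sqrt p.
\end{equation}
We write $\pp'$ and $\ee'$ for probability and expectation conditional on $(u,\epsilon)$.

\paragraph{The observer.}
Start with $\beta_0=0$, and define recursively
\begin{align*}
\G_t&=\sigma(\epsilon_s,\theta_s,Y_s,Y_s':s<t),&\eta_t&=\one\{\beta_{t-1}<p\},&\iota_t&=\eta_t\one\{t\notin S\},\\
m_t&=\frac{\ee[\iota_t\kappa(u_t)\mid\G_t]}{\ee[\iota_t\mid\G_t]},&a_t&=\eta_t(\kappa(u_t)-m_t),&b_t&=\iota_t(\kappa(u_t)-m_t),\\
\beta_t&=\beta_{t-1}+|b_t|^2,&Y_t&=\theta_ta_t+W_t,&Y_t'&=b_t+W_t',
\end{align*}
with $0/0=0$. We call $(\theta_t,Y_t,Y_t')$ the observations. Fix a version of $m_t$ that is a Borel function of the earlier signs and observations, with values in the unit ball. Then $|a_t|,|b_t|\le2$, and
\begin{equation}\label{eq:budget}
\ee[b_t\mid\G_t]=0,\qquad\beta_n\le p+4\le2p,\qquad\sum_t|a_t|^2\le\beta_n+4|S|\le2p.
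\end{equation}
Set $\sigma_t=\ee'|b_t|$. This vector lies in $[0,2]^n$, vanishes on $S$, and has $\|\sigma\|^2\le2p$.

\paragraph{The payment.}
For $w\in\rr^n$, let
\[
c_t=\kappa(w_t)-m_t,\qquad\Gamma_t=\sum_{s\le t}|c_s|^2,\qquad x_t=\ip{a_t}{c_t}-\tfrac12|c_t|^2,
\]
and define the test statistic
\[
L_t=\sum_{s\le t}\Big(\theta_s\ip{Y_s}{c_s}-\tfrac12\theta_s^2|c_s|^2\Big)=\sum_{s\le t}\Big(\theta_s^2x_s+\theta_s\ip{W_s}{c_s}\Big).
\]
Take a $C^1$ function $g$ with $g=0$ on $(-\infty,p/16]$, $g=1$ on $[p/8,\infty)$ and $0\le g'\le32/p$. Define
\[
\xi(w)=\sum_{t=1}^ng(L_{t-1})\ip{b_t}{c_t},\qquad\Xi(w)=\ee'\xi(w).
\]
The gradient of $\xi$ is continuous and is bounded, uniformly in $w$, by an integrable variable. So $\Xi$ is $C^1$ and we may differentiate under $\ee'$.

We first control the fluctuations of $L_t$.

\begin{lemma}\label{lem:zeta}
For fixed $w$, let $\zeta=\max_{0\le t\le n}\big(|L_t-\sum_{s\le t}x_s|-\Gamma_t/100\big)\ge0$. Then $\pp'(\zeta>r)\le2\exp(-r/(1700\sqrt p))$ for $r>0$. In particular, $(\ee'\zeta^4)^{1/4}\lesssim\sqrt p$.
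\end{lemma}
\begin{proof}
Under $\pp'$, both $a_t$ and $c_t$ are determined by the auxiliary variables before time $t$. Also $|c_t|\le2$ and $|x_t|\le3|c_t|$. Let $\gamma=\pm q/1700$ and $y=\gamma x_t+\gamma^2|c_t|^2/2$, so that $|y|\le4|\gamma||c_t|\le q$. Given the past, the expectation of $\exp\big(\gamma(L_t-L_{t-1}-x_t)\big)$ is at most
\[
e^{-\gamma x_t}\big(1+q(e^{y/q}-1)\big)\le e^{-\gamma x_t+y+y^2/q}\le e^{17\gamma^2|c_t|^2/q}=e^{|\gamma||c_t|^2/100}.
\]
Apply the maximal inequality for nonnegative supermartingales with each sign of $\gamma$.
\end{proof}

Next we show that the observer is likely to make large errors. This is the only use of \eqref{eq:smallball}.

\begin{lemma}\label{lem:errors}
$\pp(\beta_n<p)\le1/4$.
\end{lemma}
\begin{proof}
If $\beta_n<p$, then every $\eta_t$ equals one. By \eqref{eq:budget}, the event $D=\{\sum_t|\kappa(u_t)-m_t|^2\le2p\}$ then holds. It is determined by $(u,\epsilon)$ and the observations. Let $P_1$ be the joint law of these variables. Let $P_0$ keep the law of $(u,\epsilon)$ but replace the observations by $(\theta_t,W_t,W_t')$. The chain rule gives
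\[
\KL(P_1\|P_0)=\tfrac12\ee\sum_t\big(\theta_t^2|a_t|^2+|b_t|^2\big)=\tfrac12\ee\sum_t\big(|a_t|^2+|b_t|^2\big)\le2p.
\]
Under $P_0$, condition on all the observations, which are independent of $(u,\epsilon)$. Then $m_t$ is a function of $\epsilon_1,\dots,\epsilon_{t-1}$. Choosing $\bv_t\in\mathcal V$ with $\kappa(\bv_t)$ nearest to $m_t$ defines a tree with $|\kappa(u_t)-\kappa(\bv_t)|\le2|\kappa(u_t)-m_t|$. On $D$, \eqref{eq:kappa} gives $\varphi_1(u,\bv(\epsilon))\le16p$. Hence $P_0(D)\le e^{-10p}$ by \eqref{eq:smallball}. Data processing for the indicator of $D$ now gives $P_1(D)\le(2p+\log2)/(10p)\le1/4$.
\end{proof}

\begin{proof}[Proof of (i)]
If $w=\bv(\epsilon)$, then $c_t$ and $L_{t-1}$ are $\G_t$-measurable. By \eqref{eq:budget}, each summand of $\xi(w)$ has mean zero.

If $w=u$, then $\ip{b_t}{c_t}=|b_t|^2$, so $\xi(u)\ge0$. When $\eta_t=1$ we have $c_s=a_s$ for all $s\le t$, and therefore
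\[
L_{t-1}\ge0.49\,\Gamma_{t-1}-\zeta\ge0.49\,\beta_{t-1}-\zeta.
\]
By the two lemmas, the event $\{\beta_n\ge p,\ \zeta\le p/10\}$ has probability at least $0.7$. On it, $g(L_{t-1})=1$ whenever $p/2\le\beta_{t-1}<p$, so $\xi(u)\ge p/2-4$. Thus $\ee\,\Xi(u)\ge0.7(p/2-4)\ge p/4$.
\end{proof}

\paragraph{The gradient.}
Fix $w$, and write
\[
\omega_s=\ip{\kappa(u_s)-\kappa(w_s)}{\kappa'(w_s)},\qquad d_s=\theta_s^2\omega_s+\theta_s\ip{W_s}{\kappa'(w_s)}.
\]
If $\eta_t=1$, then $a_s-c_s=\kappa(u_s)-\kappa(w_s)$ for all $s\le t$. If $\eta_t=0$, then $b_t=0$. Hence, for any $e\in\rr^n$,
\begin{equation}\label{eq:grad}
\ip{\nabla\xi(w)}e=\sum_tg(L_{t-1})\ip{b_t}{\kappa'(w_t)}e_t+\sum_tg'(L_{t-1})\ip{b_t}{c_t}\sum_{s<t}d_se_s.
\end{equation}
Let $A$ be the event that some $t$ has $\eta_t=1$ and $L_{t-1}>p/16$. Off $A$, all terms in \eqref{eq:grad} vanish. On $A$, let $T$ be the last such $t$; only terms with $t\le T$ contribute. Since $x_s\le|a_s|^2-|c_s|^2/4$,
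\[
0<L_{T-1}\le2p-0.24\,\Gamma_{T-1}+\zeta.
\]
Thus $\Gamma_T\lesssim p+\zeta$. By Cauchy--Schwarz and \eqref{eq:budget}, on $A$ we have
\begin{equation}\label{eq:ramp}
\sum_tg'(L_{t-1})|\ip{b_t}{c_t}|\lesssim\sqrt{1+\zeta/p},\qquad\sum_{s\le T}\omega_s^2\le\sum_{s\le T}|a_s-c_s|^2\lesssim p+\zeta.
\end{equation}

\begin{proof}[Proof of (ii)]
Taking $e$ to be a coordinate vector in \eqref{eq:grad} gives
\[
|\partial_t\Xi(w)|\le\sigma_t+C\,\ee'\big[(1+\zeta/p)|d_t|\big].
\]
By \eqref{eq:theta}, $\ee'|d_t|\le|\omega_t|+p^{-1/4}$ and $(\ee'd_t^2)^{1/2}\lesssim p^{1/4}$. Lemma~\ref{lem:zeta} and Cauchy--Schwarz then give $\ee'[\zeta|d_t|]/p\lesssim p^{-1/4}$. Finally, $|\omega_t|=\omega(w_t-u_t)$ by \eqref{eq:kappa}.
\end{proof}

\begin{proof}[Proof of (iii)]
Condition on $(u,\epsilon)$ and fix a unit vector $e$. The variables $d_s-\omega_s$ are independent and centered, with variance at most $\sqrt p+1$. By Doob's inequality, $N=\max_t|\sum_{s\le t}(d_s-\omega_s)e_s|$ satisfies $(\ee'N^2)^{1/2}\lesssim p^{1/4}$. From \eqref{eq:budget}, \eqref{eq:grad} and \eqref{eq:ramp},
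\[
|\ip{\nabla\xi(w)}e|\lesssim\one_A\,(1+\zeta/p)(\sqrt p+N).
\]
Apply H\"older's inequality with exponents $4,4,2$, and then take the supremum over $e$. This gives
\begin{equation}\label{eq:gradA}
\|\nabla\Xi(w)\|\lesssim\sqrt p\;\pp'(A)^{1/4},
\end{equation}
which proves the first assertion.

Now let $w=\bv(\epsilon)$. We have $\sum_s|\ip{a_s-b_s}{c_s}|\le4|S|\le p/64$. So on $A\cap\{\zeta\le p/64\}$, some $t$ satisfies
\[
\sum_{s\le t}\big(\ip{b_s}{c_s}-0.49|c_s|^2\big)>p/32.
\]
Since $b_s=Y_s'-W_s'$, one of the processes
\[
M_t=\sum_{s\le t}\big(\ip{Y'_s}{c_s}-0.2|c_s|^2\big),\qquad M'_t=\sum_{s\le t}\big(-\ip{W'_s}{c_s}-0.2|c_s|^2\big)
\]
must exceed $p/64$ at some time. Call this event $B$.

By \eqref{eq:budget}, Hoeffding's lemma and the independence of $W_s'$,
\[
\ee\big[e^{\gamma\ip{Y_s'}{c_s}}\mid\G_s\big]\le e^{5\gamma^2|c_s|^2/2}.
\]
With $\gamma=0.08$, it follows that $e^{\gamma M_t}$ is a supermartingale for $(\G_{t+1})$. The process $e^{\gamma M_t'}$ is a supermartingale under $\pp'$ for the filtration of the auxiliary variables. Hence $\pp(B)\le2e^{-p/800}$.

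By Markov's inequality, $\pp'(B)\le e^{-p/1600}$ outside an event of probability at most $2e^{-p/1600}$. Outside that event, \eqref{eq:gradA} and Lemma~\ref{lem:zeta} give
\[
\|\nabla\Xi(\bv(\epsilon))\|\lesssim\sqrt p\,\big(e^{-p/1600}+2e^{-c\sqrt p}\big)^{1/4}\lesssim1/p.\qedhere
\]
\end{proof}

\section{Miscellaneous Proofs}\label{app:misc}

For a given pair $(u,\epsilon)$, write
\[
\psi_\mu(r)=\min\Big\{n,\ \log\frac1{\mu\{\bv:\|u-\bv(\epsilon)\|\le r\}}\Big\},\qquad\gamma_\mu(u,\epsilon)=\int_0^\infty\sqrt{\psi_\mu(r)}\,dr.
\]
With $\mu$ ranging over measures on $[0,1]$-valued trees, we have
\begin{equation}\label{eq:gamma}
\inf_\mu\sup_{\mathcal K}\gamma_\mu\le nI_{\F,\z}\le2\inf_\mu\sup_{\mathcal K}\gamma_\mu.
\end{equation}
For the first inequality, split the integral at $\alpha\sqrt n$. For the second, take $\alpha=\sup_{\mathcal K}\gamma_\mu/n$; monotonicity forces $\psi_\mu(r)<n$ for $r>\alpha\sqrt n$. We also use the identity
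\begin{equation}\label{eq:layer}
\sqrt{\psi_\mu(r)}=\int_0^\infty r\,\one\{\lambda^2r^2\le\psi_\mu(r)\}\,d\lambda,\qquad r>0.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
(a) For every $r$, $H_\mu(\lambda,u,\epsilon)\le\psi_\mu(r)+\lambda^2r^2$. Letting $r$ decrease to $r_\lambda=\sup\{r\ge0:\lambda^2r^2\le\psi_\mu(r)\}$ gives $H_\mu\le2\lambda^2r_\lambda^2$. By \eqref{eq:layer}, $\gamma_\mu=\frac12\int_0^\infty r_\lambda^2\,d\lambda$. Hence
\begin{equation}\label{eq:Hgamma}
\int_0^\infty H_\mu(\lambda,u,\epsilon)\frac{d\lambda}{\lambda^2}\le4\gamma_\mu(u,\epsilon).
\end{equation}
The barycenter $\bar\bv$ of a measure on $[0,1]$-valued trees is a tree, and
\[
\|u-\bar\bv(\epsilon)\|\le\int_0^\infty\mu\{\bv:\|u-\bv(\epsilon)\|>r\}\,dr\le\gamma_\mu(u,\epsilon),
\]
because $1-x\le\sqrt{\min\{n,\log(1/x)\}}$ on $[0,1]$. Thus $\Delta\le\sup_{\mathcal K}\gamma_\mu$, and \eqref{eq:gamma} gives the claim.

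(b) Let $T=\{(f(\z_t))_t:f\in\F\}$ and $b=n\R_n(\F,\z)$. The theorem of \citet{bl}, combined with that of \citet{tal87}, gives sets with $T\subseteq T_1+T_2$ and a probability measure $\mu$ on $\rr^n$ such that
\[
\sup_{u'\in T_1}\|u'\|_1\lesssim b,\qquad\sup_{u''\in T_2}\int_0^\infty\sqrt{\log\frac1{\mu\{w:\|w-u''\|\le r\}}}\,dr\lesssim b.
\]
View $\mu$ as a measure on trees whose labels depend only on depth. For $u=u'+u''$ we have $\varphi_\lambda(u,w)\le2\varphi_\lambda(u',0)+2\varphi_\lambda(u'',w)$. By Jensen's inequality,
\[
H_\mu(\lambda,u,\epsilon)\le2\varphi_\lambda(u',0)+2H_\mu(\lambda,u'',\epsilon).
\]
Integrate, using \eqref{eq:Hgamma} and $\int_0^\infty\varphi_\lambda(u',0)\lambda^{-2}d\lambda=2\|u'\|_1$. Khintchine's inequality gives $\Delta\le\operatorname{diam}T\lesssim b$. Hence $nJ_{\F,\z}\lesssim b$. The reverse inequality is Theorem~\ref{thm:upper}.

(c) First take $T$ to be the standard basis of $\rr^n$. The point mass at zero gives $J_{\F,\z}\le3/n$. On any path, the balls of radius $1/2$ around the basis vectors are disjoint, so one has measure at most $1/n$. By \eqref{eq:gamma}, $nI_{\F,\z}\ge\frac12\sqrt{\log n}$.

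For the second example, let $k=\lceil\log_2n\rceil$. After $k$ initial plus signs, the tree visits $n-k$ fixed distinct points, on which $\F$ takes all $\{0,1\}$ patterns. All functions vanish at the other nodes. The point mass at zero gives $J^\U_{\F,\z}\le1/(2\sqrt n)+2/n$. Conditionally on the initial plus signs, $\sum_{t>k}\epsilon_t\bv_t(\epsilon)$ is Rademacher-like and has expected supremum $(n-k)/2$ over the class. Theorem~\ref{thm:upper} gives $J_{\F,\z}\gtrsim1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:obstruction}]
Give $\z$ distinct labels. Let $\F(\z)$ consist of the trees $\frac12+\bv$ such that $\bv$ is $[-\frac12,\frac12]$-valued and $|\T_\bv|\le1$ on every path. Then $\R_n(\F,\z)\le1/n$.

Given $\epsilon$, let $\bv$ have label $(-1)^t\epsilon_t/2$ at the $t$th node of that path, and zero elsewhere. Its partial sums along the path alternate between $-1/2$ and $0$. Any other path adds just one nonzero term to one of these sums. So $\frac12+\bv\in\F(\z)$. Its reflection has tree process $\frac12\sum_t\epsilon_t+n/2$ at $\epsilon$. Taking expectations proves the claim.
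\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:euclid}]
Define $\bar H$ and $\bar J$ like $H$ and $J$, using $\bar\varphi_\lambda(u,w)=\min\{\lambda^2\|u-w\|^2,n\}$. By clipping, it suffices to use measures $\mu$ on $[0,1]$-valued trees.

We first show that $I_{\F,\z}\le8\bar J_{\F,\z}$. If $\lambda^2r^2\le\psi_\mu(r)$, then splitting the integral that defines $\bar H_\mu$ at distance $r$ gives $e^{-\bar H_\mu}\le2e^{-\lambda^2r^2}$. So $r^2\le(\bar H_\mu+1)/\lambda^2$, and \eqref{eq:layer} yields
\[
\int_0^\Delta\sqrt{\psi_\mu(r)}\,dr\le\frac\Delta2+\frac12\int_{1/\Delta}^\infty(\bar H_\mu+1)\frac{d\lambda}{\lambda^2}\le n\bar J_\mu(f,\epsilon).
\]
Modify each tree by replacing $\bv_t$ with $\bh_t$ whenever $\sum_{s\le t}(\bv_s-\bh_s)^2>4\Delta^2$. Let $\nu$ be the equal mixture of the resulting measure and $\delta_\bh$. Around any point of $\mathcal K$, balls of radius at most $\Delta$ retain at least half their mass. The ball of radius $\Delta$ has mass at least $1/2$, and the ball of radius $3\Delta$ has mass one. Hence $\gamma_\nu\le n\bar J_\mu+3\Delta\le4n\bar J_\mu$, and \eqref{eq:gamma} gives the claim.

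The proof of Lemma~\ref{lem:saddle} applies unchanged to $\bar\varphi$, which has the same range, monotonicity and continuity bound as $\varphi$. It gives $(u,\epsilon)$ and $H_k\in[0,n]$ with
\[
\ee e^{H_k-\lambda_k^2\|u-\bv(\epsilon)\|^2}\le1,\qquad n\bar J_{\F,\z}\le4\Delta+\ee\sum_kH_k/\lambda_k.
\]
Choose $K$ with $n/\lambda_K\le\Delta$ and set $H_k=0$ for $k>K$. This loses at most $\Delta$ in the sum.

Take an integer $M\ge\lambda_K^2$. Let $w\mapsto\widetilde w$ be the isometry into $\rr^{nM}$ that repeats each $w_t/\sqrt M$ exactly $M$ times. Let the path $\widetilde\epsilon$ have $t$th block $(1,\dots,1,\epsilon_t)$. Given a tree $\bw$ of depth $nM$, clip its values along $\widetilde\epsilon$ to $[0,M^{-1/2}]$, average them within blocks, and multiply by $\sqrt M$. This produces a tree $\bv$ of depth $n$. After clipping, the truncation is inactive for $k\le K$, so convexity gives
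\[
\varphi_{\lambda_k}(\widetilde u,\bw(\widetilde\epsilon))\ge\lambda_k^2\|u-\bv(\epsilon)\|^2.
\]
Thus $(\widetilde u,\widetilde\epsilon)$ satisfies \eqref{eq:kkt}. Apply Lemma~\ref{lem:multi} at depth $nM$, with the same $\lambda_k$ and with $m=n$, and put $X_\bv=\Psi(\widetilde{\bv(\epsilon)})$. Every tree of depth $n$ lifts isometrically to a tree of depth $nM$, so $X$ has the three stated properties. Moreover, $nI_{\F,\z}\lesssim\ee\sup_fX_{f(\z)}+\Delta$. Either this process or the one in Lemma~\ref{lem:radius} proves the proposition.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regret}]
Let $G(\epsilon)=\sup_f\big(\T_{f(\z)}(\epsilon)-CnJ_\mu(f,\epsilon)\big)$. Since $nJ_\mu\ge\Delta$, integrating the tail in Theorem~\ref{thm:upper} gives $\ee G\le0$ for a large enough universal $C$. The Doob martingale of $G$ under uniform signs gives a tree $\widehat{\boldsymbol y}$ with $G-\ee G=\T_{\widehat{\boldsymbol y}}$. Hence $G\le\T_{\widehat{\boldsymbol y}}$ on every path, which is the claim.
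\end{proof}

\end{document}
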